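# Validating Structured Matrix Approximations with Polylogarithmic Matvecs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting an implicit matrix $A$ by a member of a $q$-dimensional linear family, to within a factor $1+\epsilon$ of the best Frobenius error, takes about $\sqrt{q/\epsilon}$ products with $A$ and $A^\top$ in the worst case. We ask how many products are needed to check whether a proposed fit is this good.

We show that the answer is
$$\min\{q^{1/4}/\sqrt\epsilon,\ 1/\epsilon\},$$
up to a constant when $q\le\epsilon^{-2}$ and up to a factor $\log^2(2q)$ otherwise. At fixed accuracy, checking is therefore exponentially cheaper than fitting. More generally, one two-sided Gaussian sketch of width $O(\epsilon^{-1}\log^2(2n))$ estimates any prescribed quadratic form of norm one in the entries of an $n\times n$ matrix, to within $\epsilon\|A\|_F^2$. The sketch does not depend on the form. The decoder learns from the responses which part of the form to transpose, and halves the norm of a partial trace in each round. Its analysis rests on a covariance lemma: a few samples of any Gaussian matrix give row and column covariances that together control a fresh sample, even when neither covariance is estimated accurately. The lower bound holds for adaptive algorithms.

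## 1 Introduction

Structured surrogates for an implicit matrix often come without a guarantee. A Hessian approximation may be left over from an earlier iterate, and a discretized operator may come from a simplified model. Before paying for a new fit, one would like to know whether the same structure allows a noticeably better one.

Let $\mathcal L\subseteq\mathbb R^{n\times m}$ be a known linear family of dimension $q$. The matrix $A$ is available through the matvec queries $x\mapsto Ax$ and $y\mapsto A^\top y$. Write $\mathrm{OPT}=\min_{B\in\mathcal L}\|A-B\|_F$. Given a candidate $B_0\in\mathcal L$, a *validator* must
$$\text{accept if }\|A-B_0\|_F\le(1+\epsilon)\mathrm{OPT},\qquad\text{reject if }\|A-B_0\|_F>(1+2\epsilon)\mathrm{OPT}.\tag{1}$$
Both conditions are purely relative, and nothing is assumed about $A$.

Amsel et al. (2026) began the study of fitting general families from matvecs. Dewasurendra (2026) proved that $\widetilde O(\sqrt{q/\epsilon})$ queries produce a $(1+\epsilon)$ fit, and that $\Omega(\sqrt{q/\epsilon})$ are needed when $q\epsilon$ is large enough. That paper amplifies its success probability by a median rule designed to avoid testing its candidates. To our knowledge, the cost of the test (1) has not been studied.

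Estimating the norm of the residual $R=A-B_0$ ranks candidates against one another, but does not compare them with OPT. If $P_{\mathcal L}$ is the orthogonal projector onto $\mathcal L$, then
$$\mathrm{OPT}^2=(1-\rho)\|R\|_F^2,\qquad \rho=\frac{\langle R,P_{\mathcal L}R\rangle}{\|R\|_F^2}.\tag{2}$$
So we must estimate a quadratic form in the entries of $R$. The projector may mix those entries arbitrarily, and products with $P_{\mathcal L}R$ are not available.

For an orthonormal basis $B_1,\dots,B_q$, the fitting bound of Dewasurendra (2026) is governed by the partial traces $\sum_iB_iB_i^\top$ and $\sum_iB_i^\top B_i$. We show that validation pays only the squared logarithm of their norms. Each round of our decoder splits the quadratic form into a part with small variance and a remainder whose partial-trace bound is halved.

**Contributions.**

- We validate a candidate from any linear family with $O(\min\{q^{1/4}/\sqrt\epsilon,\ \log^2(2q)/\epsilon\})$ matvecs. The query vectors are independent standard Gaussians, and decoding takes polynomial time.
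- We prove the polylogarithmic bound for every bounded quadratic form. One sketch can therefore score many families before any of them is fitted.
- We prove a two-sided covariance lemma for Gaussian matrices with arbitrary correlations. Its sample size is logarithmic in the total variance.
- We prove an adaptive lower bound of $\Omega(\min\{q^{1/4}/\sqrt\epsilon,\ 1/\epsilon\})$. We also show that, without a candidate, estimating OPT within any finite factor can require $\Omega(\sqrt q)$ queries.

Table 1: Queries for problem (1) on general $q$-dimensional families.

| Method | Queries |
|---|---|
| Refit and compare, using Dewasurendra (2026) | $\widetilde O(\sqrt{q/\epsilon})$ |
| Kong and Valiant (2018), applied to samples $y^\top Rx$ | $O(\sqrt q/\epsilon+1/\epsilon^2)$ |
| This paper, upper bound | $O(\min\{q^{1/4}/\sqrt\epsilon,\ \log^2(2q)/\epsilon\})$ |
| This paper, lower bound | $\Omega(\min\{q^{1/4}/\sqrt\epsilon,\ 1/\epsilon\})$ |

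Throughout, matrix inner products are Frobenius, $\operatorname{sym}Z=(Z+Z^\top)/2$, and $C,c$ are positive universal constants that may change from line to line.

## 2 Why Fixed Orientations Fail

Gaussian matrices $G,H$ with $k$ columns give two unbiased estimates of $R$: the right estimate $RGG^\top/k$ and the left estimate $HH^\top R/k$. The obvious estimator of the numerator in (2) is $\langle\widehat R,P_{\mathcal L}\widehat R'\rangle$, where $\widehat R,\widehat R'$ are independent estimates. All four choices of orientation can have large variance at once.

**Proposition 1 (Realignment obstruction).** *For integers $1\le s\le D$, there are a family of dimension $q=D^3(D+1)/2$ and a matrix $R$ with $\|R\|_F=1$ and $\|R\|_{\rm op}=1/s$ such that all four estimators have variance at least $D/(4sk^2)$.*

*Proof.* Index rows and columns by pairs in $[D]^2$. The map $(\mathcal RZ)_{ab,cd}=Z_{ac,bd}$ is an involution that permutes entries. Let $\mathcal L$ be its fixed space, so $P_{\mathcal L}=(I+\mathcal R)/2$. Take $R=(\pi\otimes\pi)/s$, where $\pi$ projects onto the first $s$ coordinates.

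The variance is at least $\operatorname{tr}(P_{\mathcal L}\Sigma P_{\mathcal L}\Sigma')$, where $\Sigma,\Sigma'$ are the covariances of the two estimates. For a right estimate,
$$\Sigma_{ij,i'j'}=\big((RR^\top)_{ii'}\delta_{jj'}+R_{ij'}R_{i'j}\big)/k.$$
These entries are nonnegative. The diagonal entry at $(ab,cd)$ is at least $1/(ks^2)$ when $a,b\le s$. For a left estimate the same holds when $c,d\le s$. After realignment, the constrained pair becomes $\{a,c\}$ or $\{b,d\}$. In every case the two constraints involve exactly three of the four indices. The trace is therefore at least $\frac14\operatorname{tr}(\mathcal R\Sigma\mathcal R\Sigma')\ge s^3D/(4k^2s^4)$. □

Taking $s=\lceil\sqrt k\rceil$ shows that the variance is large for $k\ll q^{1/10}$, even though $\|R\|_{\rm op}\le k^{-1/2}$. That bound is all that rank-$k$ deflation guarantees.

A simpler example shows the freedom we will use. For symmetric $M\in\mathbb R^{N\times N}$ and Gaussian $h$, the mean of $\langle Mhh^\top,Y\rangle$ depends only on $\operatorname{sym}Y$. Its variance is at most $2\|MY\|_F^2$. For $Y=Mgg^\top$ with $g$ Gaussian, $\|MY\|_F^2$ is about $N\|M^2\|_F^2$, whereas $\|MY^\top\|_F^2$ is about $\|M\|_F^4$. We may transpose any summand of $Y$ without changing the mean. Our decoder uses the data to choose that summand.

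## 3 Problem and Algorithm

Let $\mathcal P$ be a self-adjoint operator on $\mathbb R^{n\times m}$ of norm at most one. If its orthonormal eigenmatrices $B_i$ have eigenvalues $\mu_i$, set
$$S_L=\sum_i\mu_i^2B_iB_i^\top,\qquad S_R=\sum_i\mu_i^2B_i^\top B_i,\qquad\Lambda=\min\{\|S_L\|_{\rm op},\|S_R\|_{\rm op}\}.$$
For $\mathcal P=P_{\mathcal L}$ these are the partial traces of the family. The identity $u^\top S_Lu=\sum_j\|\mathcal P(ue_j^\top)\|_F^2$, its transpose, and $\operatorname{tr}S_L=\sum_i\mu_i^2$ give
$$\Lambda\le\min\{n,m,\operatorname{rank}\mathcal P\}.$$
Transposing if necessary, we assume $\Lambda=\|S_L\|_{\rm op}$. We estimate $\langle R,\mathcal PR\rangle$ from matvecs with $R$. One Gaussian query detects $R=0$ almost surely, so assume $R\ne0$.

Let $N=n+m$ and define the isometry
$$\iota(R)=\frac1{\sqrt2}\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.$$
A *probe* is a product of $\iota(R)$ with a fresh standard Gaussian vector. It costs one matvec on each side.

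A *readout* is a linear map $\mathcal F$ from $\mathbb R^{N\times N}$ to the symmetric $N\times N$ matrices whose norm is at most $\sqrt2$, and at most one on symmetric inputs. Its *load* is the partial-trace norm
$$\operatorname{load}(\mathcal F)=\max_{\|u\|_2=1}\sum_{j=1}^N\|\mathcal F(ue_j^\top)\|_F^2.$$
We start from $\mathcal F_0(Z)=\iota(\mathcal P(\sqrt2Z_{12}))$, where $Z_{12}$ is the upper right $n\times m$ block. This is a readout of load $2\Lambda$. On symmetric inputs it equals $\iota\mathcal P\iota^*$, so our target is $\langle\iota(R),\mathcal F_0(\iota(R))\rangle$.

Set $k=\lceil C/\epsilon\rceil$, $b=\lceil C\log(2+\Lambda)\rceil$ and $C_0=18000$. Let $L\ge0$ be the least integer with $2\Lambda/2^L\le k$.

**Deflation.** Using $6k$ probes, write $\iota(R)=M_0+\sigma M$ with a known symmetric matrix $M_0$ and a known scalar $\sigma>0$. Lemma 13 does this so that, with probability at least $0.97$,
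$$\sigma\le C\|R\|_F,\qquad\|M\|_F\le1,\qquad\|M\|_{\rm op}^2\le1/k.\tag{3}$$
Every later probe reveals a product $Mg$. An *$r$-probe estimate* is $\widehat M=\frac1r\sum_{\ell=1}^rMg_\ell g_\ell^\top$, formed from fresh probes.

**Halving.** For $t=0,\dots,L-1$, define the $N\times N^2$ matrix
$$T(u)=[\mathcal F_t(ue_1^\top),\dots,\mathcal F_t(ue_N^\top)],\qquad\text{so that}\quad\mathcal F_t(uh^\top)=T(u)(h\otimes I_N).$$
Then perform the following steps.

1. From $bk$ probes, compute $T_\ell=T(Mg_\ell)$ and
$$\Phi=\frac1{bk}\sum_\ell T_\ell T_\ell^\top,\qquad\Psi=\frac1{bk}\sum_\ell T_\ell^\top T_\ell.$$
Let $Q'$ be the spectral projector of $\Phi$ for $[0,16]$. Let $\Pi$ be that of $\Psi$ for $(k,\infty)$.
2. Define linear maps by their values on rank-one matrices:
$$\mathcal X(uh^\top)=Q'T(u)(I-\Pi)(h\otimes I)Q',\qquad\mathcal Y(uh^\top)=Q'T(u)\Pi(h\otimes I)Q'.$$
Transpose the second part, setting $\mathcal Z(\cdot)=\mathcal X(\cdot)+\mathcal Y(\cdot)^\top$.
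3. From $b$ independent $k$-probe estimates, compute $Z_\ell=\mathcal Z(\widehat M_\ell)$ and $\Theta=\frac1b\sum_\ell Z_\ell^\top Z_\ell$. Let $Q''$ be the spectral projector of $\Theta$ for $[0,16C_0/k]$.
4. Let $Q_t$ project onto $\operatorname{range}(Q')\cap\operatorname{range}(Q'')$. Set
$$\mathcal W_t(Z)=Q_t\mathcal Z(Z)Q_t,\qquad\mathcal F_{t+1}(Z)=\mathcal F_t^\dagger\big(\operatorname{sym}[(I+Q_t)Z(I-Q_t)]\big),\tag{4}$$
where $\mathcal F_t^\dagger$ is the adjoint of the restriction of $\mathcal F_t$ to symmetric matrices.

**Output.** Set $\mathcal W_L=\mathcal F_L$, $Q_L=I$ and $r=(L+1)^2k$. With independent $r$-probe estimates $\widehat M,\widehat M'$, return
$$\widehat v=\langle M_0,\mathcal F_0(M_0)\rangle+2\sigma\langle\widehat M,\mathcal F_0(M_0)\rangle+\sigma^2\sum_{t=0}^L\langle\widehat M',\mathcal W_t(\widehat M)\rangle.\tag{5}$$

**Theorem 2 (Quadratic forms from a two-sided sketch).** *For every $R$, every self-adjoint $\mathcal P$ of norm at most one, and every $\epsilon\in(0,1)$, the estimator (5) satisfies*
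$$|\widehat v-\langle R,\mathcal PR\rangle|\le\epsilon\|R\|_F^2$$
*with probability at least $0.95$. It uses $O(\epsilon^{-1}\log^2(2+\Lambda))$ matvecs, all with independent standard Gaussian vectors. The median of $O(\log(2/\delta))$ repetitions fails with probability at most $\delta$.*

**Theorem 3 (Validation).** *For every $q$-dimensional family, every candidate and every $\epsilon\in(0,1)$, problem (1) can be solved with probability at least $0.9$ from*
$$O\left(\min\left\{\frac{q^{1/4}}{\sqrt\epsilon},\ \frac{\log^2(2q)}{\epsilon}\right\}\right)$$
*matvecs with independent standard Gaussian vectors.*

**Computation model.** The rounds take place inside the decoder. All queries can be issued in one batch, knowing only $\epsilon$ and an upper bound on $\Lambda$ or $q$. With $\mathcal P$ given explicitly, decoding uses polynomially many real operations and symmetric eigendecompositions. It handles matrices of order $N^2$, and we have optimized neither its running time nor its constants.

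## 4 Statistical Consequences

Since the sketch does not depend on the family, it can be used to choose one.

**Corollary 4 (Screening structures).** *Let $\mathcal L_1,\dots,\mathcal L_J$ have dimension at most $q$ and optimal errors $\mathrm{OPT}_j$. Let $B^{(j)}\in\mathcal L_j$ be candidates, possibly zero. Draw, independently of these choices, one two-sided Gaussian sketch of $A$ of width $O(\epsilon^{-1}\log^2(2q)\log(2J/\delta))$. With probability at least $1-\delta$, it yields every $\mathrm{OPT}_j^2$ to within $\epsilon\|A-B^{(j)}\|_F^2$.*

*Proof.* Products with $R=A-B^{(j)}$ are computable from those with $A$. We have $\mathrm{OPT}_j^2=\|R\|_F^2-\langle R,P_{\mathcal L_j}R\rangle$, and Theorem 2 handles the second term. For the first, deflate and use
$$\|M_0\|_F^2+2\sigma\langle M_0,\widehat M\rangle+\frac{\sigma^2}k\sum_{\ell=1}^k\|Mg_\ell\|_2^2,$$
where $\widehat M$ is a $k$-probe estimate. This is unbiased for $\|R\|_F^2$. Under (3), both random terms have standard deviation $O(\|R\|_F^2/k)$. This follows from (8) below and from $\operatorname{Var}\|Mg\|_2^2=2\|M^2\|_F^2\le2/k$. Take medians and a union bound over $j$. □

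With zero candidates, the corollary gives the fraction of $\|A\|_F^2$ that each family can explain. With a candidate within a constant factor of optimal, it gives OPT to relative error $O(\epsilon)$.

The whitening reduction in Section 4 of Dewasurendra (2026) also applies. For known $\Omega,\Gamma\succ0$, replace $A$, $B_0$ and $\mathcal L$ by their images under $Z\mapsto\Omega^{1/2}Z\Gamma^{1/2}$. Theorem 3 then tests whether a structured linear predictor has nearly minimal reducible risk, for input second moment $\Gamma$ and output weight $\Omega$.

## 5 Proof of the Upper Bound

We defer the deflation lemma and one concentration inequality to the appendices. The remaining argument is given in full here.

For fixed matrices $Z_{ij}$ and a standard Gaussian vector $g$, let $Y=\sum_{i,j}(g_ig_j-\delta_{ij})Z_{ij}$. Wick's formula gives
$$\mathbb E\,YY^\top=\sum_{i,j}\big(Z_{ij}Z_{ij}^\top+Z_{ij}Z_{ji}^\top\big)\preceq2\sum_{i,j}Z_{ij}Z_{ij}^\top.\tag{6}$$
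The inequality follows by expanding $\sum_{i,j}(Z_{ij}-Z_{ji})(Z_{ij}-Z_{ji})^\top\succeq0$.

For a matrix-valued linear map $\mathcal Z$ and independent standard Gaussians $g,h$, define
$$\mathsf V(\mathcal Z)=\mathbb E\big[\mathcal Z(Mgh^\top)\mathcal Z(Mgh^\top)^\top\big].$$
Apply (6) with $Z_{ij}=\mathcal Z(Me_ie_j^\top)$. For an $r$-probe estimate, this gives
$$\mathbb E\big[\mathcal Z(\widehat M-M)\mathcal Z(\widehat M-M)^\top\big]\preceq\frac2r\mathsf V(\mathcal Z).\tag{7}$$
In the scalar case, for a fixed matrix $Z$,
$$\mathbb E\langle\widehat M-M,Z\rangle^2\le\frac2r\|MZ\|_F^2.\tag{8}$$

The first lemma is the main probabilistic input. A few samples of a Gaussian matrix $T$ need not approximate either $\mathbb E\,TT^\top$ or $\mathbb E\,T^\top T$. The lemma shows that what they miss on one side is accounted for on the other.

**Lemma 5 (Two-sided covariance).** *Let $T$ have centered, jointly Gaussian entries with $\mathbb E\|T\|_F^2\le d$. Let $d,k\ge1$, $\delta\in(0,1/2]$ and $p\ge128k\log(2d/\delta)$. From $p$ independent copies form $\Phi=\frac1p\sum_\ell T_\ell T_\ell^\top$ and $\Psi=\frac1p\sum_\ell T_\ell^\top T_\ell$. With probability at least $1-2\delta$,*
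$$\mathbb E_T\big[T(I+\Psi/k)^{-1}T^\top\big]\preceq2(I+\Phi),\qquad\mathbb E_T\big[T^\top(I+\Phi)^{-1}T\big]\preceq2(kI+\Psi),\tag{9}$$
*where $\mathbb E_T$ averages over a fresh copy.*

*Proof.* By Brouwer's theorem, there are symmetric $\alpha,\beta\succeq I$ with
$$\alpha=I+\mathbb E\,T\beta^{-1}T^\top,\qquad\beta=I+\tfrac1k\mathbb E\,T^\top\alpha^{-1}T.\tag{10}$$
Indeed, the right sides map the compact convex set of pairs between $I$ and $(1+d)I$ continuously into itself.

Set $W=\alpha^{-1/2}T\beta^{-1/2}$ and $K=\mathbb E\,WW^\top$. Then
$$K=I-\alpha^{-1},\qquad\mathbb E\,W^\top W=k(I-\beta^{-1})\preceq kI,\qquad\operatorname{tr}K\le d.$$
Write $W=\sum_ig_iA_i$ with fixed matrices $A_i$. Inequality (6) with $Z_{ij}=A_iA_j^\top$ gives
$$\mathbb E(WW^\top-K)^2\preceq2\sum_iA_i\Big(\sum_jA_j^\top A_j\Big)A_i^\top\preceq2kK.$$
Also $K-WW^\top\preceq I$. By Lemma 12 with $v=2k$, we have $\frac1p\sum_\ell W_\ell W_\ell^\top\succeq K-I/4$ except with probability $\delta$. Since $\beta^{-1}\preceq I$,
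$$\alpha^{-1/2}(I+\Phi)\alpha^{-1/2}\succeq\alpha^{-1}+\frac1p\sum_\ell W_\ell W_\ell^\top\succeq\frac34I.$$
The same argument applies to $W^\top/\sqrt k$, whose two second moments are $I-\beta^{-1}$ and $K/k\preceq kI$. Hence, except with probability $2\delta$,
$$I+\Phi\succeq\tfrac34\alpha,\qquad I+\Psi/k\succeq\tfrac34\beta.$$
Combining these bounds with (10),
$$\mathbb E_T\big[T(I+\Psi/k)^{-1}T^\top\big]\preceq\tfrac43(\alpha-I)\preceq\tfrac{16}9(I+\Phi),$$
$$\mathbb E_T\big[T^\top(I+\Phi)^{-1}T\big]\preceq\tfrac43k(\beta-I)\preceq\tfrac{16}9(kI+\Psi).\qquad\square$$

The next lemma is deterministic. Taking the adjoint in (4) turns a small set of discarded output directions into a small load.

**Lemma 6 (Remainder).** *If $\mathcal F_t$ is a readout, then $\mathcal F_{t+1}$ is a readout of load at most $2\operatorname{rank}(I-Q_t)$. Moreover, for every $Z$,*
$$\operatorname{sym}\mathcal W_t(Z)=Q_t\mathcal F_t(Z)Q_t,\tag{11}$$
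*and*
$$\langle M,\mathcal F_t(M)\rangle=\langle M,\mathcal W_t(M)\rangle+\langle M,\mathcal F_{t+1}(M)\rangle.\tag{12}$$

*Proof.* Write $Q=Q_t$ and $P=I-Q$. The argument of $\mathcal F_t^\dagger$ in (4) is
$$\operatorname{sym}(PZP)+QZP+(QZP)^\top.$$
The three terms are orthogonal, so its squared norm is at most $2\|ZP\|_F^2$. Since $\mathcal F_t^\dagger$ is a contraction, $\|\mathcal F_{t+1}\|\le\sqrt2$. Summing over $Z=ue_j^\top$ gives the load bound. For symmetric $Z$ the argument equals $Z-QZQ$, which has norm at most $\|Z\|_F$.

Identity (11) holds because $\mathcal X(Z)+\mathcal Y(Z)=Q'\mathcal F_t(Z)Q'$ is symmetric and $QQ'=Q$. It gives $\langle M,\mathcal W_t(M)\rangle=\langle\mathcal F_t(M),QMQ\rangle$. Adding $\langle M,\mathcal F_{t+1}(M)\rangle=\langle\mathcal F_t(M),M-QMQ\rangle$ proves (12). □

**Lemma 7 (One round).** *Fix $M$ satisfying (3) and a readout $\mathcal F_t$ of load at most $d$, where $d\ge k$. Let $\delta\in(0,1/2]$ and $b\ge128\log(2d/\delta)+81/\delta$. With probability at least $1-5\delta$ over the probes of round $t$,*
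$$\operatorname{rank}(I-Q_t)\le d/4,\qquad\mathsf V(\mathcal W_t)\preceq CI,\qquad\|\mathcal W_t(M)\|_{\rm op}^2\le C/k.$$

*Proof.* The matrix $T=T(Mg)$ is centered Gaussian, and $\mathbb E\|T\|_F^2\le d\,\mathbb E\|Mg\|_2^2\le d$. Since $\operatorname{Var}\|T\|_F^2\le2d^2$, Chebyshev's inequality gives $\operatorname{tr}\Phi=\operatorname{tr}\Psi\le2d$ except with probability $\delta$. Fix an outcome of step 1 for which this bound and (9) hold. Then
$$\operatorname{rank}(I-Q')\le d/8,\qquad\operatorname{rank}\Pi\le2d/k.$$
We have $I-\Pi\preceq2(I+\Psi/k)^{-1}$ and $Q'\preceq17(I+\Phi)^{-1}$. So (9) implies
$$Q'\,\mathbb E[T(I-\Pi)T^\top]\,Q'\preceq68I,\qquad\Pi\,\mathbb E[T^\top Q'T]\,\Pi\preceq68\,\Pi\Psi.\tag{13}$$

For an $N^2\times N^2$ matrix $Y$, let $\operatorname{ptr}Y=\mathbb E_h(h\otimes I)^\top Y(h\otimes I)$. This is the sum of its diagonal blocks, and it preserves the semidefinite order. Every block of $T_\ell$ is symmetric, so $\operatorname{ptr}\Psi=\Phi$. Therefore
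$$Q'\operatorname{ptr}(\Pi\Psi)\,Q'\preceq Q'\Phi Q'\preceq16I.\tag{14}$$

*Variance of $\mathcal Z$.* Since $\mathbb E_h(h\otimes I)Q'(h\otimes I)^\top=I\otimes Q'\preceq I$, the first bound in (13) gives $\mathsf V(\mathcal X)\preceq68I$. For the transposed part, the second bound in (13) and (14) give
$$\mathsf V\big(\mathcal Y(\cdot)^\top\big)=Q'\operatorname{ptr}\big(\Pi\,\mathbb E[T^\top Q'T]\,\Pi\big)Q'\preceq1088I.$$
With $C_1=2(68+1088)$, we obtain
$$\mathsf V(\mathcal Z)\preceq C_1I,\qquad\operatorname{tr}\mathsf V(\mathcal Z)\le2\,\mathbb E\big(\|T(I-\Pi)\|_F^2+\|T\Pi\|_F^2\big)\le2d.\tag{15}$$

*Frobenius norm of the mean.* Transposition adds an antisymmetric term to the mean:
$$D:=\mathcal Z(M)=Q'\mathcal F_t(M)Q'+\mathcal Y(M)^\top-\mathcal Y(M).$$
Write $\Pi\Psi=\sum_s\lambda_sw_sw_s^\top$, with orthonormal $w_s$ and $\lambda_s>k$. Define $N\times N$ matrices $U_s,V_s$ by
$$U_sg=Q'T(Mg)w_s,\qquad h^\top V_s=w_s^\top(h\otimes I)Q'.$$
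Then $\mathcal Y(Mgh^\top)=\sum_sU_sgh^\top V_s$. Summing over $g=h=e_j$ gives $\mathcal Y(M)=\sum_sU_sV_s$. By (13) and (14),
$$\|U_s\|_F^2=w_s^\top\mathbb E[T^\top Q'T]w_s\le68\lambda_s,\qquad\sum_s\lambda_sV_s^\top V_s=Q'\operatorname{ptr}(\Pi\Psi)Q'\preceq16I.$$
Now view $\mathcal Y(M)$ as the block row $(\lambda_s^{-1/2}U_s)_s$ times the block column $(\lambda_s^{1/2}V_s)_s$. The row has squared Frobenius norm at most $68\operatorname{rank}\Pi$. The column has squared operator norm at most $16$. Hence $\|\mathcal Y(M)\|_F^2\le2176\,d/k$. Since $\|\mathcal F_t(M)\|_F\le1\le d/k$,
$$\|D\|_F^2\le2+8\|\mathcal Y(M)\|_F^2\le17410\,d/k.$$

*Operator norm of the mean.* Step 3 removes the large singular directions of $D$. Write $Z_\ell=D+\Delta_\ell$, where $\Delta_\ell$ is centered. By (7) and (15),
$$\mathbb E\,\Delta_\ell\Delta_\ell^\top\preceq\frac{2C_1}kI,\qquad\mathbb E\|\Delta_\ell\|_F^2\le\frac{4d}k.$$
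Thus $\mathbb E\|Z_\ell\|_F^2\le C_0d/k$. Each entry $f$ of $Z_\ell$ is a Gaussian polynomial of degree two, so $\|f\|_{L_4}\le3\|f\|_{L_2}$ by hypercontractivity (Janson, 1997, Chapter 5). Minkowski's inequality gives $\mathbb E\|Z_\ell\|_F^4\le81(C_0d/k)^2$. By Chebyshev's inequality, $\operatorname{tr}\Theta\le2C_0d/k$ except with probability $\delta$. In that case $\operatorname{rank}(I-Q'')\le d/8$, and so $\operatorname{rank}(I-Q_t)\le d/4$.

Let $J_\ell$ be the spectral projector of $\Delta_\ell\Delta_\ell^\top$ for $(8C_1/k,\infty)$. Then $J_\ell\preceq\frac{k}{8C_1}\Delta_\ell\Delta_\ell^\top$, so $\mathbb EJ_\ell\preceq I/4$ and $\operatorname{tr}\mathbb EJ_\ell\le d$. Also $\mathbb E(J_\ell-\mathbb EJ_\ell)^2\preceq\mathbb EJ_\ell$. Lemma 12 with $v=1$ gives $\frac1b\sum_\ell J_\ell\preceq I/2$ except with probability $\delta$. Then, for every unit vector $y$,
$$\frac12\|Dy\|_2^2\le\frac1b\sum_\ell\|(I-J_\ell)(Z_\ell-\Delta_\ell)y\|_2^2\le2y^\top\Theta y+\frac{16C_1}k.$$
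On the range of $Q_t$ the right side is at most $C/k$. This bounds $\mathcal W_t(M)=Q_tDQ_t$.

Finally, $\mathsf V(\mathcal W_t)\preceq Q_t\mathsf V(\mathcal Z)Q_t\preceq C_1I$. The failure probabilities sum to $5\delta$. □

*Proof of Theorem 2.* Condition on an outcome of the deflation that satisfies (3). Set $d_t=2\Lambda/2^t$, so $d_t>k$ for $t<L$. If $L\ge1$, apply Lemma 7 in each round, conditionally on the earlier rounds, with $d=d_t$ and $\delta=1/(500L)$. Since $L=O(\log(2+\Lambda))$, our choice of $b$ suffices.

With probability at least $0.99$, every round succeeds, and Lemma 6 gives $\operatorname{load}(\mathcal F_t)\le d_t$ by induction. Condition on such an outcome. By (12),
$$\langle M,\mathcal F_0(M)\rangle=\sum_{t=0}^L\langle M,\mathcal W_t(M)\rangle.$$
Identity (11) also holds for $t=L$. It shows that the error of the $t$th summand in (5) is
$$\langle\widehat M'-M,\mathcal W_t(\widehat M)\rangle+\langle\widehat M-M,\mathcal F_t^*(Q_tMQ_t)\rangle,\tag{16}$$
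where $\mathcal F_t^*$ is the adjoint of the unrestricted map. By (3) and (8), the second term has second moment at most $4/(kr)$. By (8) and then (7), the first has second moment at most
$$\frac2r\,\mathbb E\|M\mathcal W_t(\widehat M)\|_F^2\le\frac2r\Big[\|M\mathcal W_t(M)\|_F^2+\frac2r\operatorname{tr}\big(M^2\mathsf V(\mathcal W_t)\big)\Big].$$
For $t<L$, the bracket is at most $C/k$ by Lemma 7, $\|M\|_F\le1$ and $r\ge k$. For $t=L$, it is at most $3/k$, because $\|M\|_{\rm op}^2\le1/k$, $\|\mathcal F_L(M)\|_F\le1$ and $\operatorname{tr}\mathsf V(\mathcal F_L)\le d_L\le k$.

The sum of the errors (16) therefore has root mean square at most $C(L+1)/\sqrt{kr}=C/k$. Since $\|M_0\|_F\le\|R\|_F+\sigma$, inequality (8) bounds the standard deviation of the linear term in (5) by $C\|R\|_F^2/k$. So $\widehat v$ has root mean square error at most $C\|R\|_F^2/k$. For a large enough constant in $k$, Chebyshev's inequality gives the stated accuracy except with probability $0.01$.

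The total failure probability is at most $0.05$. The number of probes is $6k+2bkL+2r=O(k\log^2(2+\Lambda))$. The claim about medians follows from a Chernoff bound. □

*Proof of Theorem 3.* Let $\rho_j=1-(1+j\epsilon)^{-2}$. By (2), we must distinguish $\rho\le\rho_1$ from $\rho>\rho_2$. Here $\rho_2-\rho_1\ge2\epsilon/27$ and $\rho_2\le4\epsilon$. It is therefore enough to estimate $\rho$ within $(\rho+\epsilon)/200$ and compare the estimate with $(\rho_1+\rho_2)/2$.

Averaging $\|Rg\|_2^2$ over $O(1)$ Gaussian vectors gives $\|R\|_F^2$ to any fixed relative accuracy with probability $0.99$. It remains to estimate $\|P_{\mathcal L}R\|_F^2$ within $\eta(\rho+\epsilon)\|R\|_F^2$, for a small constant $\eta$. Theorem 2 does this with $O(\log^2(2q)/\epsilon)$ queries, since $\Lambda\le q$.

For the other bound, deflate with $k=\lceil Cq^{1/4}/\sqrt\epsilon\rceil$ and condition on (3). From independent $k$-probe estimates, form two copies $\widehat B,\widehat B'$ of $P_{\mathcal L}\iota^*(M_0+\sigma\widehat M)$. Each has mean $P_{\mathcal L}R$. By (3) and (8), its covariance on $\mathcal L$ is at most $\tau I$, where $\tau=2\sigma^2/k^2$. Hence
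$$\operatorname{Var}\langle\widehat B,\widehat B'\rangle\le2\tau\rho\|R\|_F^2+q\tau^2.$$
For any fixed $\eta'\in(0,1)$, a large enough constant in $k$ gives $\tau\le\eta'\epsilon\|R\|_F^2/\sqrt q$. The variance is then at most $\eta'(\rho+\epsilon)^2\|R\|_F^4$. Chebyshev's inequality with $\eta'=\eta^2/100$ completes the proof. □

## 6 Lower Bounds and Optimality

After $t$ queries, an algorithm has measured $A$ only against matrices of rank at most $2t$. We hide the structured part of $A$ in a subspace that makes a constant angle with all such matrices. Adaptive queries then reveal no more about that part than one noisy observation of it.

**Lemma 8 (Hidden shift).** *Let $\mathcal K\subseteq\mathbb R^{n\times n}$ be a nonzero subspace such that $\|P_{\mathcal K}Z\|_F^2\le\frac12\|Z\|_F^2$ whenever $\operatorname{rank}Z\le2t$. For $B\in\mathcal K$, let $A=B+(I-P_{\mathcal K})G$, with $G$ standard Gaussian. Let $\nu_B$ be the law of the transcript of a fixed deterministic adaptive algorithm making $t$ queries. If $B,B'$ are independent draws from a finitely supported prior on $\mathcal K$, then*
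$$\chi^2(\mathbb E_B\nu_B\,\|\,\nu_0)\le\mathbb E\,e^{\langle B,B'\rangle}-1.$$

*Proof.* The hypothesis forces $2t<n$. Revealing more information can only increase the divergence. We may thus assume that each of $t$ rounds queries one new direction on each side.

The transcript is then equivalent to a vector $y$ of $2tn-t^2$ numbers $y_i=\langle O_i,A\rangle$. The matrices $O_i$ are orthonormal, and each is determined by $y_1,\dots,y_{i-1}$. Every matrix in their span has rank at most $2t$. Let $O$ be the isometry with columns $O_i$, and put
$$\Sigma=I-O^*P_{\mathcal K}O\succeq I/2.$$

Conditioning on one coordinate at a time shows that the density of $\nu_B$ at $y$ is the $N(O^*B,\Sigma)$ density, with $O$ held at its value for that $y$. Consequently
$$\frac{d\nu_B}{d\nu_0}=\exp\Big(\langle B,\xi\rangle-\tfrac12\langle B,FB\rangle\Big),\qquad\xi=P_{\mathcal K}O\Sigma^{-1}y,\quad F=P_{\mathcal K}O\Sigma^{-1}O^*P_{\mathcal K}.$$
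Since $\|P_{\mathcal K}O\|^2\le1/2$, we have $0\preceq F\preceq I$ on $\mathcal K$.

Draw $y\sim\nu_0$. Given $y$, draw $\zeta\sim N(\xi,I-F)$ in $\mathcal K$. Then
$$\frac{d\nu_B}{d\nu_0}=\mathbb E\big[e^{\langle B,\zeta\rangle-\|B\|_F^2/2}\,\big|\,y\big].$$
The left side has mean one for every $B\in\mathcal K$. This identifies the moment generating function of $\zeta$, so $\zeta$ is standard Gaussian on $\mathcal K$. By Jensen's inequality,
$$1+\chi^2\le\mathbb E_\zeta\Big(\mathbb E_B\,e^{\langle B,\zeta\rangle-\|B\|_F^2/2}\Big)^2=\mathbb E\,e^{\langle B,B'\rangle}.\qquad\square$$

**Lemma 9 (A family far from low rank).** *If $q\ge1$ and $n\ge64\sqrt q$, some $q$-dimensional $\mathcal K\subseteq\mathbb R^{n\times n}$ satisfies the hypothesis of Lemma 8 with $t=\lfloor n/64\rfloor$.*

*Proof.* Let $\mathcal T$ be the set of matrices of unit Frobenius norm and rank at most $n/32$. Its Gaussian width satisfies
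$$w=\mathbb E\sup_{Z\in\mathcal T}\langle G,Z\rangle\le\sqrt{n/32}\;\mathbb E\|G\|_{\rm op}\le n/\sqrt8.$$
Let $\Gamma$ be a $q\times n^2$ standard Gaussian matrix, and let $\mathcal K$ be its row space. Then $\|P_{\mathcal K}Z\|_F\le\|\Gamma Z\|_2/s_{\min}(\Gamma)$, where $s_{\min}$ is the $q$th singular value. Gordon's inequalities (Gordon, 1988; Davidson and Szarek, 2001) state that
$$\mathbb E\sup_{Z\in\mathcal T}\|\Gamma Z\|_2\le\sqrt q+w,\qquad\mathbb E\,s_{\min}(\Gamma)\ge n-\sqrt q.$$
Thus $s_{\min}(\Gamma)-\sqrt2\sup_{\mathcal T}\|\Gamma Z\|_2$ has expectation at least $n/2-(1+\sqrt2)\sqrt q>0$. Choose an outcome where it is positive. □

**Theorem 10 (Joint lower bound).** *There are universal constants $c,c_0>0$ with the following property. For every $q\ge1$ and $0<\epsilon\le c_0$, there is a $q$-dimensional family on which any randomized adaptive algorithm that solves (1) with probability at least $2/3$ needs at least*
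$$c\min\{q^{1/4}/\sqrt\epsilon,\ 1/\epsilon\}$$
*two-sided queries.*

*Proof.* First suppose $\epsilon\sqrt q\le c_0$. Set $n=\lfloor(\sqrt q/(320\epsilon))^{1/2}\rfloor$. For small $c_0$ we have $n\ge64\sqrt q$. Let $\mathcal L=\mathcal K$ be given by Lemma 9, with orthonormal basis $B_1,\dots,B_q$. The candidate is zero, and $A$ is as in Lemma 8.

If $B=0$, the candidate is optimal and must be accepted. Under the alternative, let
$$B=(16q)^{-1/4}\sum_{i=1}^q\pm B_i$$
with independent uniform signs. Then $\|B\|_F^2=\sqrt q/4\ge80\epsilon n^2$. By Markov's inequality, $\mathrm{OPT}^2\le10n^2$ with probability at least $0.9$. Since $(1+2\epsilon)^2-1<8\epsilon$, the candidate must be rejected on this event. The acceptance probabilities in the two cases must therefore differ by at least $2/3-(1/3+0.1)>0.2$.

On the other hand,
$$\mathbb E\,e^{\langle B,B'\rangle}=\cosh\big(1/(4\sqrt q)\big)^q\le e^{1/32}.$$
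By Lemma 8, after $\lfloor n/64\rfloor$ queries the two transcript laws are within total variation distance $\frac12(e^{1/32}-1)^{1/2}<0.1$. This holds for every value of the algorithm's random seed. Hence $\Omega(n)=\Omega(q^{1/4}/\sqrt\epsilon)$ queries are necessary.

If $\epsilon\sqrt q>c_0$, use the construction in dimension $q_0=\lfloor(c_0/\epsilon)^2\rfloor$, which gives $\Omega(1/\epsilon)$. Enlarge the family by $q-q_0$ diagonal entries in new rows and columns where $A$ is zero. This changes neither OPT nor the information in a query. □

Theorems 3 and 10 match up to a constant for $q\le\epsilon^{-2}$, and up to $O(\log^2(2q))$ for larger $q$.

Corollary 4 turns a constant-factor candidate into an accurate estimate of OPT. The candidate cannot be dispensed with.

**Proposition 11 (No estimate without a candidate).** *Let $n\ge4$, and let $\mathcal L$ be the traceless $n\times n$ matrices, so $q=n^2-1$. Estimating OPT within any finite factor, with probability at least $2/3$, requires more than $\lfloor n/4\rfloor$ queries.*

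*Proof.* Let $\mathcal K=\operatorname{span}\{I\}$. If $\operatorname{rank}Z\le n/2$, then $\|P_{\mathcal K}Z\|_F^2=(\operatorname{tr}Z)^2/n\le\|Z\|_F^2/2$. Apply Lemma 8 with the single matrix $B=I/\sqrt{32n}$. After $\lfloor n/4\rfloor$ queries, $\nu_0$ and $\nu_B$ are within total variation distance $0.1$. But OPT is zero in the first case and positive in the second. □

## 7 Related Work and Discussion

The closest work is Dewasurendra (2026). From it we take the setting, the partial traces, the fourth-moment bound used inside Lemma 5, and the padding step in Theorem 10. Its algorithm removes the leading eigenspace of a known partial trace by querying that space exactly. Our rounds use partial traces weighted by the unknown matrix, which a few probes need not estimate accurately. Lemma 5 supplies what is needed in their place. Musco and Ramesh (2026) fit sparsity patterns in logarithmically many peeling rounds with fresh Gaussian vectors. Their rounds are determined by the pattern, while ours depend on the responses.

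In regression, the explained variance can be estimated from fewer samples than the coefficients. Dicker (2014) and Kong and Valiant (2018) obtain constant accuracy from $O(\sqrt q)$ isotropic random examples, which is optimal in that model. The second row of Table 1 applies the agnostic theorem of Kong and Valiant to the features $y^\top B_ix$, with $x,y$ Gaussian. Gosset and Smolin (2019), following the communication protocol of Raz (1999), estimate a bounded quadratic form of rank $q$ from $O(\sqrt q/\epsilon+1/\epsilon^2)$ random linear measurements. Pairing two independent sketches, as in (5), is also their device. Their measurements mix all coordinates and need not be matvecs. For square matrices and fixed accuracy, Theorem 2 matches their measurement count for full-rank forms, up to logarithmic factors, using matvecs alone.

Liu and Qu (2026) study the query cost of certifying the fraction of $\|A\|_F^2$ outside a known output subspace. There the projector multiplies $A$ on one side, so it can be applied directly to each response. A general $P_{\mathcal L}$ cannot be applied in this way.

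Deflating before sampling is the idea of Hutch++ (Meyer et al., 2021), and the $q^{1/4}$ upper bound is a short consequence of it. The polylogarithmic bound needs the halving rounds as well. Splitting a random matrix into a row-bounded part and a column-bounded part is familiar from the noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991). Equation (10) is a matrix Dyson equation of the kind studied by Helton et al. (2007). Lemma 5 was suggested by an argument of Flanders (1962): in a linear space of real matrices, every element maps the kernel of an element of maximal rank into that element's range.

We do not know whether the factor $\log^2(2q)$ can be removed. One logarithm counts the rounds, and the other pays for concentration within a round. Our lower bound leaves open the possibility that $O(1/\epsilon)$ matvecs validate a candidate from every linear family.

## A One-Sided Matrix Concentration

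The following is a form of the intrinsic-dimension Bernstein inequality (Minsker, 2017). We include a proof because our summands are bounded only from above.

**Lemma 12.** *Let $X_1,\dots,X_p$ be independent copies of a centered symmetric matrix $X\preceq I$. Suppose $\Sigma=\mathbb EX^2$ satisfies $\Sigma\preceq vI$ and $\operatorname{tr}\Sigma\le vd$, where $v,d\ge1$. If $\delta\in(0,1/2]$ and $p\ge64v\log(2d/\delta)$, then $\frac1p\sum_\ell X_\ell\preceq I/4$ with probability at least $1-\delta$.*

*Proof.* Let $Y=\sum_\ell X_\ell$ and $\theta=1/(8v)$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\log\mathbb Ee^{\theta X}\preceq\theta^2\Sigma$. Subadditivity of matrix cumulant generating functions (Tropp, 2012, Lemma 3.4) gives
$$\mathbb E\operatorname{tr}e^{\theta Y}\le\operatorname{tr}\exp\big(p\log\mathbb Ee^{\theta X}\big)\le\operatorname{tr}e^{p\theta^2\Sigma}.$$
Put $\psi(x)=e^x-1-x\ge0$. Using $\mathbb EY=0$ and convexity of the exponential on $[0,p\theta^2v]$,
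$$\mathbb E\operatorname{tr}\psi(\theta Y)\le\operatorname{tr}\big(e^{p\theta^2\Sigma}-I\big)\le d\,e^{p/(64v)}.$$
If $\lambda_{\max}(Y)>p/4$, then $\operatorname{tr}\psi(\theta Y)\ge\psi(p/(32v))\ge\frac12e^{p/(32v)}$, because $p/(32v)\ge2$. By Markov's inequality, this has probability at most $2de^{-p/(64v)}\le\delta$. □

## B Nonadaptive Deflation

We use the standard two-sided low-rank sketch (Clarkson and Woodruff, 2009) and three known estimates. In each, $G$ is a standard Gaussian matrix.

- **Range finding** (Halko et al., 2011, Theorem 10.6, with oversampling $k$). Let $S$ be $N\times N$ and $G$ be $N\times2k$, where $4\le2k\le N$. If $U$ is an orthonormal basis of the range of $SG$, then $\mathbb E\|(I-UU^\top)S\|_{\rm op}\le C\big(s_{k+1}(S)+\|S\|_F/\sqrt k\big)$, where $s_{k+1}$ is the $(k+1)$st singular value.
- **Products** (Halko et al., 2011, Proposition 10.1). If $G$ has $p$ columns and $E$ is fixed, then $\mathbb E\|G^\top E\|_F^2=p\|E\|_F^2$ and $\mathbb E\|G^\top E\|_{\rm op}\le\sqrt p\,\|E\|_{\rm op}+\|E\|_F$.
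- **Least singular value** (Davidson and Szarek, 2001, Theorem II.13). If $G$ is $p\times s$ with $s\le p$, then $s_{\min}(G)\ge\sqrt p-\sqrt s-a$ except with probability $e^{-a^2/2}$.

**Lemma 13.** *Let $S\ne0$ be symmetric and let $k\ge400$ be an integer. From $6k$ Gaussian products with $S$, one can compute a symmetric matrix $M_0$ and a scalar $\sigma>0$ such that, with probability at least $0.97$,*
$$\sigma\le C\|S\|_F,\qquad\|S-M_0\|_F\le\sigma,\qquad\|S-M_0\|_{\rm op}\le\sigma/\sqrt k.$$

*Proof.* The construction is homogeneous in $S$, so assume $\|S\|_F=1$. Draw Gaussian matrices $G$ and $H$ with $2k$ and $4k$ columns. Let $U$ be an orthonormal basis of the range of $SG$. Set
$$M_1=U(H^\top U)^+(SH)^\top,\qquad E=(I-UU^\top)S.$$
Almost surely $H^\top U$ has full column rank, so
$$S-M_1=E-U(H^\top U)^+H^\top E.$$
We have $\|E\|_F\le1$. Since $s_{k+1}(S)\le1/\sqrt k$, the first estimate gives $\mathbb E\|E\|_{\rm op}\le C/\sqrt k$. If $N<2k$, then $E=0$ almost surely, and the same bound holds.

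The second estimate gives $\mathbb E\|H^\top E\|_F^2\le4k$ and $\mathbb E\|H^\top E\|_{\rm op}\le C$. The third, with $a=\sqrt k/4$, gives $\|(H^\top U)^+\|_{\rm op}\le3/\sqrt k$ except with probability $e^{-k/32}$. By Markov's inequality, there is a universal $C'$ such that, with probability at least $0.98$,
$$\|S-M_1\|_F\le C',\qquad\|S-M_1\|_{\rm op}\le C'/\sqrt k.$$
Both bounds persist for $M_0=\operatorname{sym}M_1$.

Finally, $\nu=\|SG\|_F^2/(2k)$ has mean one and variance at most $1/k$. It lies in $[1/2,3/2]$ with probability at least $0.99$. Take $\sigma=C'\sqrt{2\nu}$. □

Applying the lemma to $S=\iota(R)$ gives (3).

## References

Amsel, N., Avi, P., Chen, T., Duman Keles, F., Hegde, C., Musco, C., Musco, C., and Persson, D. (2026). Query efficient structured matrix learning. In *Conference on Learning Theory*. arXiv:2507.19290.

Clarkson, K. L. and Woodruff, D. P. (2009). Numerical linear algebra in the streaming model. In *ACM Symposium on Theory of Computing*.

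Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland.

Dewasurendra, P. (2026). Pure relative structured matrix learning with square-root matvecs. Preprint.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101(2):269–284.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37:10–16.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer.

Gosset, D. and Smolin, J. (2019). A compressed classical description of quantum states. In *Conference on the Theory of Quantum Computation, Communication and Cryptography*. arXiv:1801.05721.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288.

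Helton, J. W., Rashidi Far, R., and Speicher, R. (2007). Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints. *International Mathematics Research Notices*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*. arXiv:1805.01626.

Liu, K. and Qu, B. (2026). Information limits of low-rank approximation certification. arXiv:2610.03321.

Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 29:241–260.

Meyer, R. A., Musco, C., Musco, C., and Woodruff, D. P. (2021). Hutch++: Optimal stochastic trace estimation. In *Symposium on Simplicity in Algorithms*.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127:111–119.

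Musco, C. and Ramesh, I. (2026). Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179.

Raz, R. (1999). Exponential separation of quantum and classical communication complexity. In *ACM Symposium on Theory of Computing*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.
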